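# How Output Dimension Undoes the Slowdown of Over-Parameterized ReLU Networks: A Sharp Threshold for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When a two-layer ReLU student has more neurons than its teacher, gradient descent (GD) on the population loss can slow from an exponential rate to $T^{-3}$. This effect has been analyzed for networks with one output. We show that it is governed by the number of outputs $p$.

First, consider an arbitrary teacher, and suppose GD converges to a global minimizer that satisfies a regularity condition. For almost every initialization, the loss decays as $\exp(-\Omega(T))$ if no teacher neuron is copied more than $p$ times and no cancelling group has more than $p+1$ neurons. Otherwise it decays as $\Theta(T^{-3})$. The additional outputs need not carry information: their targets may be identically zero.

Second, we prove the threshold from small Gaussian initialization, with no assumption on the limit, for a single ReLU neuron and for orthonormal absolute-value teachers. For a single neuron, a student of width $k$ has rate $\exp(-\Omega(\alpha^2T))$ if $k\le p$ and $\Theta(T^{-3})$ if $k>p$, where $\alpha$ is the initialization scale.

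Finally, appending zero-target outputs near any regular minimizer restores linear convergence at every width, with the same constant step size.

## 1 Introduction

Redundant neurons help gradient descent find global minima, but they can make the final approach slow. Safran, Yehudai and Shamir (2021) showed that one extra ReLU neuron destroys the Polyak–Łojasiewicz (PL) inequality. Xu and Du (2023) showed that, for a single teacher neuron, it changes the convergence rate from exponential to $T^{-3}$. Known remedies use adaptive step sizes or a regularizer that moves the minimizer. These results leave a basic question open:

*Can gradient descent with a constant step size converge linearly to a network that duplicates the neurons of its teacher, and if so, when?*

We study the student and teacher networks
$$f_\theta(x)=\sum_{i=1}^k a_i\,\psi(\langle w_i,x\rangle),\qquad f^\star(x)=\sum_{j=1}^r a_j^\star\,\psi(\langle v_j,x\rangle).$$
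Here $w_i,v_j\in\mathbb R^d$, $a_i,a_j^\star\in\mathbb R^p$, and $\psi$ is the ReLU or the absolute value. Both layers are trained:
$$L(\theta)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,\mathrm{Id})}\|f_\theta(x)-f^\star(x)\|^2,\qquad \theta_{t+1}=\theta_t-\eta\nabla L(\theta_t).\tag{1}$$

### 1.1 Setting 1: Arbitrary Teachers

At a global minimizer, the student neurons form clusters of parallel vectors. A cluster either reproduces a teacher neuron or cancels to zero. Its *load* is its size in the first case and its size minus one in the second.

**Contribution 1: A Sharp Threshold at the Output Dimension.**

**Theorem 1 (Informal).** *For almost every initialization from which GD converges to a regular minimizer, $L(\theta_t)=\exp(-\Omega(t))$ if all loads are at most $p$. Otherwise $L(\theta_t)=\Theta(t^{-3})$.*

Loads never exceed $k-r+1$. So $p$ outputs protect against $p-1$ redundant neurons, however these neurons are distributed.

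**Technical Insight:** Copies of a neuron can move apart without changing the network to first order exactly when their output weights are linearly dependent. With one output they always are. With enough outputs, dependence is exceptional among minimizers, but GD could still be attracted to the exceptional set. The main work is to show that this has probability zero.

### 1.2 Setting 2: Small Random Initialization

**Contribution 2: Global Linear Convergence with Duplicated Neurons.** For two standard teachers we identify the limit, so no assumption on it is needed.

**Theorem 2 (Informal).** *Let the teacher be one ReLU neuron, and draw all student weights from $\mathcal N(0,\alpha^2)$ with $\alpha$ small. With high probability, all $k$ student neurons align with the teacher. The loss is $\exp(-\Omega(\alpha^2t))$ if $k\le p$ and $\Theta(t^{-3})$ if $k>p$. For $r$ orthonormal absolute-value neurons and $k\gtrsim r\log r$, the same holds with $k$ replaced by the largest load.*

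**Contribution 3: Linear Convergence at Every Width by Padding.** Outputs can be added to any learning problem.

**Theorem 3 (Informal).** *Near a regular minimizer, append $k$ outputs with target zero and weight matrix $\beta\,\mathrm{Id}$, with $\beta$ small, and continue GD. The loss then decays as $\exp(-\Omega(\beta^2t))$.*

## 2 Related Work

Table 1 compares the closest results.

| Work | Teacher | Outputs | Method | Start | Rate |
|---|---|---|---|---|---|
| Zhou, Ge and Jin (2021) | several neurons | $1$ | GD | local | $O(1/T)$ |
| Xu and Du (2023) | one neuron | $1$ | GD | random | $O(T^{-3})$, and $\Omega(T^{-3})$ for the flow |
| Zhu, Liu and Cevher (2025) | several neurons | $1$ | GD | weak recovery | $O(T^{-3})$ |
| Davis, Drusvyatskiy and Jiang (2024) | one neuron, $k=2$ | $1$ | adaptive steps | local | nearly linear |
| Theorem 6 | any | any $p$ | GD | almost any with a regular limit | linear iff loads $\le p$ |
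| Theorem 7 | one ReLU, or orthonormal absolute-value | any $p$ | GD | random | linear iff loads $\le p$ |
| Theorem 8 | any | padded | GD | local | linear |

*Table 1: Convergence on the Gaussian population loss for over-parameterized students.*

**Slowdown and Its Remedies.** Our local gradient bound uses the descent direction of Zhou, Ge and Jin (2021), aimed at a nearby minimizer as in Xu and Du (2023). The slow half of Theorem 6 extends the rate found by Xu and Du. Our main new claims are the fast half and the location of the threshold. Chizat (2022) and Akiyama and Suzuki (2021) obtain linear rates for objectives with a sparsity penalty. Wang, Charisopoulos and Fazel (2026) study local linear rates for over-parameterized Gaussian mixtures.

**Imbalance in Linear Models.** Min et al. (2021) relate the speed of linear networks to the imbalance between layers. Xiong, Ding and Du (2024) prove an $\exp(-\Omega(\alpha^2T))$ rate for asymmetric matrix sensing by showing that one redundant factor survives and damps the other. We use that mechanism for the quantitative rates in Theorems 7 and 8. The matrix conservation law behind those results fails for nonlinear networks, and Lemma 15 takes its place.

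**Geometry of Minimizers.** Duplicated and cancelling neurons are described by Fukumizu et al. (2019) and Şimşek et al. (2021). Rebjock and Boumal (2024) relate the PL inequality to nondegeneracy of the Hessian normal to the set of minimizers.

**Analysis of Trajectories.** We use the Łojasiewicz length argument (Absil, Mahony and Andrews, 2005). Limiting directions of gradient trajectories are studied by Kurdyka, Mostowski and Parusiński (2000), and avoidance of unstable fixed points by Lee et al. (2016). The latter does not apply directly here, since the points we must avoid are global minima. Alignment from small initialization appears in Maennel, Bousquet and Gelly (2018) and Boursier, Pillaud-Vivien and Flammarion (2022). For orthogonal teachers, see Li, Ma and Zhang (2020) and Şimşek, Bendjeddou and Hsu (2025).

## 3 Preliminaries

**Notation.** We write $\hat w=w/\|w\|$ and $L_t=L(\theta_t)$. The matrix $A\in\mathbb R^{p\times k}$ has columns $a_i$. The $\ell$-th largest singular value of $M$ is $\sigma_\ell(M)$, taken to be zero if $\ell$ exceeds a dimension of $M$. Positive constants $c,C$ may change from line to line. They may depend on the problem and on $\eta$ unless called absolute.

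**Model.** We take $d\ge2$ and $\psi(s)=(|s|+\iota s)/2$ with $\iota\in\{0,1\}$. Thus $\iota=1$ gives the ReLU and $\iota=0$ gives half the absolute value. Let $\phi(w)=\psi(\langle w,\cdot\rangle)$, viewed in Gaussian $L^2$. The teacher has $r\ge 1$ neurons, with unit vectors $v_j$ spanning distinct lines and with $a^\star_j\ne0$.

**Definition 4 (Admissible trajectory).** A trajectory of (1) is *admissible* if no $w_i$ ever equals zero and $\sup_t\eta\|\nabla^2L(\theta_t)\|<1$.

This is the usual requirement that the step size be below the inverse smoothness.

**Clusters.** Suppose all $w_i\neq0$. A *cluster* $I\subseteq[k]$ is a maximal set of neurons whose input weights span the same line. The *mass* of neuron $i$ is $m_i=\|w_i\|a_i\in\mathbb R^p$. If $\iota=0$, replacing $w_i$ by $-w_i$ preserves $L$ and commutes with GD. In that case everything below is understood up to these sign changes.

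**Definition 5 (Regular minimizer).** A point with $L=0$ and all $w_i\ne0$ is *regular* if:

1. In each cluster $I$, all $\hat w_i$ equal a common vector $\omega_I$, and no $\omega_I$ equals any $-v_j$.
2. No nonempty proper subset of a cluster has total mass zero.

The first condition is no restriction when $\iota=0$. For a given cluster structure, the second fails only on finitely many proper affine subspaces of the possible masses.

By Lemma 9 below, each $v_j$ carries a *teacher cluster* of total mass $a_j^\star$. All other clusters are *idle*: their total mass is zero. The *load* $\ell_I$ is $|I|$ for a teacher cluster and $|I|-1$ for an idle cluster. Let $M_I$ be the matrix with columns $m_i$, $i\in I$. For a regular minimizer $z$, define
$$\ell(z)=\max_I\ell_I,\qquad \sigma(z)=\min_{I:\,\ell_I\ge1}\sigma_{\ell_I}(M_I).$$

## 4 The Threshold for Arbitrary Teachers

### 4.1 A Toy Example with Two Outputs

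Let $f^\star=(\phi(v),0)$. Take two student neurons with input weights $v\pm\delta u$, where $u\perp v$ is a unit vector and $\delta>0$ is small. Give them output weights $(\tfrac12,\pm b)$. The first output has squared error of order $\delta^3$, and the second has squared error of order $b^2\delta^2$.

Gradient flow on the model function $\delta^3/3+b^2\delta^2/2$ is
$$\dot\delta=-\delta^2-b^2\delta,\qquad \dot b=-\delta^2b .$$
If $b_0=0$, then $\delta_t\sim1/t$. If $b_0\ne0$, then $\int_0^\infty\delta_t^2\,dt\le\delta_0$ gives $|b_t|\ge|b_0|e^{-\delta_0}$, so $\delta_t$ decays exponentially. The weight $b$ survives although its output has target zero. This example is only an illustration and is not used in the proofs.

### 4.2 Main Result

Fix the teacher, $k$ and $\eta$. Let $\mathcal S$ be the set of initial points whose trajectories are admissible and converge to a regular minimizer. By Lemma 12, $\mathcal S$ is open and contains every regular minimizer $z$ with $\eta\|\nabla^2L(z)\|<1$.

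**Theorem 6.** *For Lebesgue-almost every $\theta_0\in\mathcal S$, the limit $z=\lim_t\theta_t$ has the following properties.*

1. *If $\ell(z)\le p$, then $\sigma(z)>0$, and $L_t\le Ce^{-ct}$ for constants depending on the trajectory.*
2. *If $\ell(z)>p$, then $t^3L_t$ converges to a finite positive limit.*

*In particular, if $p\ge k-r+1$, GD converges linearly from almost every point of $\mathcal S$.*

The theorem does not restrict the scale of the initialization, the separation of the teacher neurons, or the rank of the teacher's output layer.

### 4.3 Proof Sketch of Theorem 6

Near a regular minimizer, the minimizers form a manifold $Z$. The PL inequality holds near the points of $Z$ where $\sigma>0$. If $\ell\le p$, the remaining points lie in submanifolds of positive codimension.

We show that every trajectory has an expansion $\theta_t=z+y/t+o(1/t)$. Suppose a set of positive measure converged to one of the exceptional submanifolds. We compare two nearby trajectories from that set.

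- If the rescaled Hessian at $y$ has a negative direction, their difference can grow as a positive power of $t$. This contradicts the two expansions.
- If it has none, a displacement tangent to $Z$ persists. A suitable displacement then moves the limit off the submanifold, which is again a contradiction.

The same comparison shows that $y\ne0$ almost surely when $\ell>p$. Appendix A gives the proof.

## 5 Global Convergence from Random Initialization

Let $f^\star=e_1\sum_{j=1}^r\phi(v_j)$ with orthonormal $v_j$. This is a scalar teacher followed by $p-1$ zero outputs. Let $\theta_0=\alpha\tilde\theta$, where $\tilde\theta$ has independent standard Gaussian entries. Define
$$j(i)=\arg\max_j|\langle\tilde w_i,v_j\rangle|,\qquad I_j=\{i:j(i)=j\},\qquad \ell_0=\max_j|I_j| .$$

**Theorem 7.** *Assume that $\iota=0$, or that $\iota=1$ and $r=1$. There are absolute constants $c_1,c_2,c_3>0$ with the following property. For every $\eta\le c_1/r$ and $\delta>0$, there are $\alpha_0,\gamma,C_0>0$, depending on $d,k,p,r,\eta,\delta$, such that for each $0<\alpha\le\alpha_0$ the statements below hold with probability at least*
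$$1-\delta-r(1-1/r)^k-c_2kr\,e^{-c_3d}.$$

1. *GD converges to a regular minimizer with teacher clusters $I_1,\dots,I_r$.*
2. *If $\ell_0\le p$, then $L_t\le C_0\exp(-\gamma\alpha^2t)$ for all $t\ge0$.*
3. *If $\ell_0>p$, then $t^3L_t$ converges to a finite positive limit.*

**Discussion of the Width.** For $r=1$, the threshold is exactly $k=p$. In general, the labels $j(i)$ are independent and uniform. If $k>rp$, then $\ell_0>p$. If $k\le rp/2$, a Chernoff bound gives $\ell_0\le p$ except with probability $re^{-p/6}$. So for $p\gg\log r$, the slowdown begins at width $\Theta(rp)$.

**Technical Insight.** The zero-target rows $B_t$ of the output layer satisfy $B_{t+1}=B_t(\mathrm{Id}-\eta K_t)$, where $K_t$ is the Gram matrix of the hidden neurons. The neurons align before they grow. Hence $K_t$ barely acts on the directions that distinguish copies of the same teacher neuron. On those directions $B_t$ keeps its initial size $\alpha$, which gives a PL constant of order at least $\alpha^2$. Appendix B gives the proof.

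## 6 A Simple Way to Restore the Linear Rate

For a parameter $\theta$, let $\mathrm{pad}_\beta(\theta)$ be obtained by appending the $k$ rows of $\beta\,\mathrm{Id}_k$ to $A$. The new outputs have target zero. They are trained with the other weights and discarded afterwards. The original loss is at most the padded loss.

**Theorem 8.** *For any teacher, let $\theta^\circ$ be a regular minimizer with $\eta\|\nabla^2L(\theta^\circ)\|<1$. There are a neighborhood $U$ of $\theta^\circ$ and constants $\beta_0,\gamma,C_0>0$ such that, for every $\theta\in U$ and $0<\beta\le\beta_0$, GD from $\mathrm{pad}_\beta(\theta)$ has padded loss*
$$L_t\le C_0\exp(-\gamma\beta^2t)\qquad\text{for all }t\ge0 .$$

There is no exceptional set of starting points. The padding uses neither $r$ nor the clusters, and $\beta$ need not be as small as the original initialization. Appendix C gives the proof.

## 7 Conclusion

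At regular minimizers, over-parameterization slows GD exactly when the load of some cluster exceeds the output dimension. The slowdown can therefore be removed by adding outputs that contain no information.

Theorem 6 determines the rate given a regular limit. It does not assert convergence for every teacher, and it excludes limits with vanishing input weights, opposite ReLU neurons, or cancelling proper subsets of a cluster. Our constants are not explicit in the width or dimension. Finite samples and non-Gaussian inputs are not treated.

# Appendix

## A Proof of Theorem 6

Section A.1 describes the loss near a regular minimizer, and Section A.2 proves local convergence. Section A.3 finds the asymptotic shape of each trajectory. Section A.4 shows that the exceptional trajectories form a null set.

### A.1 Preliminaries

Let $\vartheta$ be the angle between nonzero vectors $w$ and $u$. The arc-cosine formula (Cho and Saul, 2009) for $K(w,u)=\langle\phi(w),\phi(u)\rangle$ gives
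$$K(w,u)=\frac{1+\iota}4\langle w,u\rangle+\frac{\|w\|\|u\|}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta),\qquad \nabla_wK=\frac{1+\iota}4u+\frac{\|u\|\sin\vartheta\,\hat w-\vartheta u}{2\pi}.\tag{2}$$

The kernel is analytic at non-parallel pairs. With $s=\|\hat w-\hat u\|$ we have $\vartheta=2\arcsin(s/2)$, so
$$\sin\vartheta-\vartheta\cos\vartheta=s^3\chi(s^2)\tag{3}$$
for a function $\chi$ analytic near $0$. Also $K(w,-u)=K(w,u)-\iota\langle w,u\rangle/2$. The function $\|\cdot\|^3$ has a Lipschitz Hessian. Hence $L$ is $C^2$ with a locally Lipschitz Hessian wherever all $w_i\neq0$.

**Lemma 9.** *Let finitely many unit vectors $\omega_I$ span distinct lines. Let $g_I\in\mathbb R^p$ and $D_I\in\mathbb R^{p\times d}$ with $D_I\omega_I=0$. If*
$$\sum_I\big[g_I\,\psi(\langle\omega_I,x\rangle)+\psi'(\langle\omega_I,x\rangle)D_Ix\big]\tag{4}$$
*vanishes almost everywhere, then all $g_I$ and $D_I$ vanish.*

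*Proof.* Cross the hyperplane $\omega_I^\perp$ at a point $x$ that lies on no other such hyperplane. The function jumps by $D_Ix$, so $D_I=0$. Once all $D_I$ vanish, the derivative jumps by $g_I\omega_I^\top$, so $g_I=0$. ∎

Fix a regular minimizer $\theta^\circ$ and its clusters. In a small neighborhood of $\theta^\circ$, let $Z$ be the set on which:

- each teacher cluster has its direction $v_j$ and total mass $a_j^\star$;
- each idle cluster has a common direction and total mass zero.

In the coordinates $(m_i,\hat w_i,\|w_i\|)$, the set $Z$ is an analytic submanifold. Its points are regular minimizers with the same clusters, and $\sigma$ is Lipschitz on it. The constants in the next three lemmas are uniform near $\theta^\circ$.

**Lemma 10.** *For $z\in Z$, the matrix $H_z=\nabla^2L(z)\succeq0$ depends smoothly on $z$. There is a semialgebraic function $\Gamma_z$, positively homogeneous of degree three, with a Lipschitz Hessian and depending continuously on $z$, such that*
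$$\begin{aligned}L(z+h)&=\tfrac12\langle h,H_zh\rangle+\Gamma_z(h)+O(\|h\|^4),\\ \nabla L(z+h)&=H_zh+\nabla\Gamma_z(h)+O(\|h\|^3),\\ \nabla^2L(z+h)&=H_z+\nabla^2\Gamma_z(h)+O(\|h\|^2).\end{aligned}$$

*Proof.* By (2) and (3), near $\theta^\circ$ we can write
$$L=L_{\rm an}+\sum_\nu g_\nu\|F_\nu\|^3$$
with $L_{\rm an},g_\nu,F_\nu$ analytic. The index $\nu$ runs over the student–student and student–teacher pairs that are parallel at $\theta^\circ$. The map $F_\nu$ is the difference of their unit directions, and it vanishes on $Z$. Thus $H_z=\nabla^2L_{\rm an}(z)$. Set
$$\Gamma_z(h)=\tfrac16\nabla^3L_{\rm an}(z)[h,h,h]+\sum_\nu g_\nu(z)\|DF_\nu(z)h\|^3 .$$

The Hessian of $g\|F\|^3$ is $g\,DF^\top(\nabla^2\|\cdot\|^3)(F)\,DF+O(\|F\|^2)$. Moreover, $F(z+h)=DF(z)h+O(\|h\|^2)$. This proves the third expansion. The other two follow by integration, since $L(z)=0$ and $\nabla L(z)=0$. ∎

**Lemma 11.** *For $z\in Z$ the following hold.*

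1. *We have $\ker H_z\supseteq T_zZ$, with equality if and only if $\sigma(z)>0$. For $h\perp T_zZ$, we have $\langle h,H_zh\rangle\ge c\,\sigma(z)^2\|h\|^2$.*
2. *If $h\in\ker H_z\setminus T_zZ$, then $\Gamma_z(h)>0$.*
3. *If $h\in\ker H_z$ and $e\in T_zZ$, then $\Gamma_z(h+e)=\Gamma_z(h)$.*

*Proof.* **Part 1.** A direction $h$ induces variations $\dot m_i$ of the masses and $\delta_i\perp\omega_I$ of the unit directions. Put
$$g_I=\sum_{i\in I}\dot m_i,\qquad D_I=\sum_{i\in I}m_i\delta_i^\top .$$
By dominated convergence, $\langle h,H_zh\rangle$ is the squared $L^2$ norm of (4). By Lemma 9 and compactness, it is comparable to $\sum_I(\|g_I\|^2+\|D_I\|_F^2)$.

The direction $h$ is tangent to $Z$ exactly when all $g_I$ vanish, the $\delta_i$ vanish on teacher clusters, and the $\delta_i$ are constant on each idle cluster. On the other hand, $D_I=0$ means that each coordinate of $(\delta_i)_{i\in I}$ lies in $\ker M_I$. For an idle cluster, this kernel contains the constant vectors. The two conditions therefore agree exactly when $\operatorname{rank}M_I=\ell_I$ for all $I$.

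Finally, $\|D_I\|_F$ is at least $\sigma(z)$ times the distance of $(\delta_i)_{i\in I}$ from the variations allowed by tangency. This gives the lower bound.

**Part 2.** Choose a smooth curve $\theta(s)$ with $\theta(0)=z$ and velocity $h$ such that
$$f_{\theta(s)}=\sum_I\sum_{i\in I}(m_i+s\dot m_i)\,\phi(\omega_I+s\delta_i).$$
Since $H_zh=0$, Lemma 10 gives $\Gamma_z(h)=\lim_{s\downarrow0}s^{-3}L(\theta(s))$.

Take a cluster $I$ on which tangency fails. Write $x=su\,\omega_I+x'$, where $x'\perp\omega_I$ lies on none of the other hyperplanes. For fixed $(u,x')$, each other cluster $J$ contributes $O(s^2)$ to $f_{\theta(s)}(x)-f^\star(x)$, because $g_J=0$ and $D_J=0$. Cluster $I$ contributes $sR(u,x')+O(s^2)$, where
$$R(u,x')=\sum_{i\in I}m_i\big[\psi(u+\langle\delta_i,x'\rangle)-\psi(u)\big].$$
Fatou's lemma yields
$$\Gamma_z(h)\ge\frac1{2\sqrt{2\pi}}\,\mathbb E_{x'}\int\|R(u,x')\|^2\,du .$$

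Choose $i\in I$ with $\delta_i\ne0$, and let $I'=\{l\in I:\delta_l=\delta_i\}$. This set is either a proper subset of $I$ or a whole teacher cluster. In both cases its total mass is nonzero. So for almost every $x'$, the function $R(\cdot,x')$ has a kink at $-\langle\delta_i,x'\rangle$. The integral is therefore positive.

**Part 3.** Take a smooth curve $z(s)=z+se+O(s^2)$ in $Z$. The function $s\mapsto\langle h,H_{z(s)}h\rangle$ is smooth, nonnegative and zero at $0$, so it is $O(s^2)$. Expanding around $z(s)$ gives
$$L(z+s(h+e))=s^3\Gamma_z(h)+o(s^3)\qquad(s\downarrow0).$$
Expanding around $z$ gives $s^3\Gamma_z(h+e)+o(s^3)$ for the same quantity. ∎

### A.2 Local Convergence

**Lemma 12.** *Near $\theta^\circ$, the zeros of $L$ are exactly $Z$. Suppose $\eta\|H_{\theta^\circ}\|<1$. Given any neighborhood of $\theta^\circ$, every trajectory starting sufficiently close to $\theta^\circ$ stays in that neighborhood and converges to some $z\in Z$. Moreover,*
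$$L_t\le(L_0^{-1/3}+ct)^{-3},\qquad \|\theta_t-z\|\le CL_t^{1/3},\qquad L_t\le C\exp(-c\,\sigma(z)^2t).\tag{5}$$

*Proof.* By Lemma 11(2) and compactness, there is $c>0$ such that every unit vector $h\perp T_{\bar z}Z$, for $\bar z\in Z$ near $\theta^\circ$, satisfies $\langle h,H_{\bar z}h\rangle\ge c$ or $\Gamma_{\bar z}(h)\ge c$. In either case, all sufficiently small normal vectors satisfy
$$\tfrac14\langle h,H_{\bar z}h\rangle+\Gamma_{\bar z}(h)\ge c\|h\|^3 .$$

Write $\theta=\bar z+h$, where $\bar z$ is the nearest point of $Z$. Lemma 10 and Euler's identity $\langle\nabla\Gamma(h),h\rangle=3\Gamma(h)$ give
$$L(\theta)\ge\tfrac14\langle h,H_{\bar z}h\rangle+c\|h\|^3,\qquad \langle\nabla L(\theta),h\rangle\ge L(\theta).$$
The first inequality identifies the zeros. The second gives $\|\nabla L\|\ge L/\|h\|$. Hence
$$\|\nabla L\|\ge cL^{2/3},\qquad\|\nabla L\|^2\ge c\,\sigma(\bar z)^2L .\tag{6}$$

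Near $\theta^\circ$ we have $L_t-L_{t+1}\ge\frac\eta2\|\nabla L(\theta_t)\|^2$. Together with (6), this gives, as long as the loss is positive,
$$\|\theta_{t+1}-\theta_t\|\le C(L_t^{1/3}-L_{t+1}^{1/3}),\qquad L_{t+1}^{-1/3}\ge L_t^{-1/3}+c .$$
Summing proves confinement, convergence and the first two bounds in (5).

If $\sigma(z)>0$, the nearest point to $\theta_t$ has $\sigma\ge\sigma(z)/2$ once $t\ge C/\sigma(z)$. From then on, (6) gives $L_{t+1}\le(1-c\sigma(z)^2)L_t$. Since $\sigma$ is bounded above, the initial delay costs only a constant factor. This proves the third bound, which is trivial if $\sigma(z)=0$. ∎

### A.3 The Shape of a Trajectory

Consider an admissible trajectory with limit $z\in Z$. Write $h_t=\theta_t-z$, $H=H_z$ and $\Gamma=\Gamma_z$. Let $P$ be the orthogonal projection onto $\ker H$, and let $P^\perp=\mathrm{Id}-P$. Constants may now depend on the trajectory. The matrix $\mathrm{Id}-\eta H$ has norm at most $1-c$ on the range of $H$.

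We use the Łojasiewicz inequality in the following form (Bolte, Daniilidis and Lewis, 2007). If $\Phi$ is $C^1$ and semialgebraic, then every point $y_0$ has a neighborhood on which $|\Phi-\Phi(y_0)|^\kappa\le C\|\nabla\Phi\|$ for some $\kappa\in[\frac12,1)$.

**Lemma 13.** *The limit $y=\lim_t t\,h_t$ exists, and the following hold.*

1. *If $y\neq0$, then $t^3L_t\to\|y\|^2/(3\eta)$.*
2. *If $y=0$, then $h_t$ decays geometrically.*
3. *For unit $e\in T_zZ$, both $\langle e,h_t\rangle$ and $P\,\nabla^2L(\theta_t)\,e$ are $O(t^{-2})$.*

*Proof.* Lemma 12 gives $h_t=O(1/t)$. Thus $\|P^\perp h_{t+1}\|\le(1-c)\|P^\perp h_t\|+Ct^{-2}$, and so $P^\perp h_t=O(t^{-2})$. Lemma 10 now gives
$$Ph_{t+1}=Ph_t-\eta P\nabla\Gamma(Ph_t)+O(t^{-3}).\tag{7}$$
The bounded sequence $y_t=tPh_t$ therefore satisfies
$$y_{t+1}=y_t-\tfrac1t\nabla\Phi(y_t)+O(t^{-2}),\qquad \Phi(y)=\eta\Gamma(y)-\tfrac12\|y\|^2\ \text{ on }\ker H.\tag{8}$$

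**Existence of $y$.** Put $g_t=\|\nabla\Phi(y_t)\|+1/t$ and $V_t=\Phi(y_t)+C_1t^{-2}$. For large $C_1$ and all large $t$, Taylor's formula and (8) give
$$V_t-V_{t+1}\ge g_t^2/(4t).$$
So $V_t$ decreases to a limit $V$, and $\Phi=V$ on the compact set of limit points of $(y_t)$. Covering that set by finitely many Łojasiewicz neighborhoods gives $(V_t-V)^\kappa\le Cg_t$ for large $t$. By concavity,
$$\|y_{t+1}-y_t\|\le Cg_t/t\le C\big[(V_t-V)^{1-\kappa}-(V_{t+1}-V)^{1-\kappa}\big].$$
The right side is summable. Hence $y_t$ converges, and $th_t$ has the same limit $y$.

**Part 1.** Since $\sum1/t=\infty$, (8) forces $\nabla\Phi(y)=0$. Euler's identity gives $3\eta\Gamma(y)=\|y\|^2$. Also $\langle h_t,Hh_t\rangle=O(t^{-4})$, so $t^3L_t\to\Gamma(y)$.

**Part 2.** Let $u_t=\|Ph_t\|$ and $f_t=\|P^\perp h_t\|$. Then
$$|u_{t+1}-u_t|\le C\|h_t\|^2,\qquad f_{t+1}\le(1-c)f_t+C\|h_t\|^2 .$$
Suppose $f_t<u_t$ at a sufficiently late time. This inequality then persists, and $u_{t+1}\ge u_t-2Cu_t^2$ from then on. It follows that $\liminf tu_t>0$, contradicting $y=0$. So $u_t\le f_t$ eventually, and $f_{t+1}\le(1-c/2)f_t$.

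**Part 3.** By Lemma 11(3), $\langle\nabla\Gamma(u),e\rangle=0$ and $P\nabla^2\Gamma(u)e=0$ for all $u\in\ker H$. The first identity and (7) give $\langle e,h_{t+1}-h_t\rangle=O(t^{-3})$, and summing from $t$ to infinity proves the first claim. The second claim follows from $\nabla^2L(\theta_t)=H+\nabla^2\Gamma(Ph_t)+O(t^{-2})$. ∎

### A.4 Exceptional Trajectories Have Measure Zero

**Proposition 14.** *Each of the following conditions holds only on a null set of $\theta_0\in\mathcal S$.*

- *(i) The limit $z$ lies in a fixed smooth embedded submanifold $Y\subset Z$ of positive codimension in $Z$.*
- *(ii) The limit $z$ lies in $Z$, $\sigma(z)=0$, and $y=0$.*

*Proof.* Suppose one of the two sets has positive measure. In case (ii), put $Y=Z$. The maps $\theta_0\mapsto z$ and $\theta_0\mapsto y$ are measurable, being pointwise limits. By Egorov's theorem and Lemma 13, there is a subset $S$ of positive measure on which:

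- $y$ is bounded and $th_t\to y$ uniformly;
- in case (i), the projection of $h_t$ onto $T_zZ$ is uniformly $O(t^{-2})$;
- in case (ii), $h_t$ is uniformly $O(t^{-2})$.

Fix a Lebesgue density point $\theta_0\in S$, and let $z,y,H,\Gamma,P$ refer to its trajectory. Primes denote a second trajectory starting in $S$. Set $\Delta_t=\theta'_t-\theta_t$.

By admissibility, each step of GD along the first trajectory is a local $C^1$ diffeomorphism, and such maps preserve density points. So for any time $t_0$ and any unit vector $e$, there is a sequence of second trajectories with
$$\varrho:=\|\Delta_{t_0}\|\to0,\qquad \Delta_{t_0}/\varrho\to e .\tag{9}$$

Let $N=\eta\nabla^2\Gamma(y)$. We will choose $\varepsilon$ small and then $t_0$ large. The constants $c,C$ do not depend on these choices. Average the Hessian over the segment from $\theta_t$ to $\theta_t'$ and apply Lemma 10. Whenever $t\ge t_0$ and $t\|\Delta_t\|\le\varepsilon$, this gives
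$$\Delta_{t+1}=\Big(\mathrm{Id}-\eta H-\frac{N+E_t}t\Big)\Delta_t,\qquad E_t=E_t^\top,\quad\|E_t\|\le C\varepsilon .\tag{10}$$

**Situation 1: $PNP$ has a negative eigenvalue.** Split $\ker H=V_-\oplus V_+$ into the negative and nonnegative spectral subspaces of $PNP$. Choose $\lambda>0$ such that $PNP\preceq-\lambda$ on $V_-$. Write $\Delta=\Delta^-+\Delta^++P^\perp\Delta$ accordingly, and consider the cone
$$\|\Delta^+\|\le\|\Delta^-\|,\qquad \|P^\perp\Delta\|\le\varepsilon\|\Delta^-\| .$$
If $\Delta_t$ lies in this cone, (10) implies
$$\begin{aligned}\|\Delta^-_{t+1}\|&\ge(1+(\lambda-C\varepsilon)/t)\,\|\Delta_t^-\|,\\ \|\Delta^+_{t+1}\|&\le(1+C\varepsilon/t)\,\|\Delta_t^-\|,\\ \|P^\perp\Delta_{t+1}\|&\le((1-c)\varepsilon+C/t)\,\|\Delta_t^-\| .\end{aligned}$$
Take $2C\varepsilon\le\lambda$ and $t_0\ge C/(c\varepsilon)$. The cone is then preserved, and $\|\Delta_t^-\|$ grows by a factor of at least $1+\lambda/(2t)$ per step.

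Apply (9) with $e\in V_-$. There is a first time $\tau\ge t_0$ at which $\tau\|\Delta_\tau\|>\varepsilon$. We have $\tau\to\infty$ as $\varrho\to0$, and
$$\|\Delta_s\|\le C(s/\tau)^{\lambda/2}\|\Delta_\tau\|\qquad(t_0\le s\le\tau).\tag{11}$$

Uniform convergence on $S$ gives
$$\Delta_t=(z'-z)+(y'-y)/t+o(1/t),$$
uniformly over the second trajectory. Solving for $z'-z$ and $(y'-y)/s$ from the times $s$ and $2s$ shows that, for $2s\le\tau$,
$$\|\Delta_\tau\|\le3\|\Delta_s\|+4\|\Delta_{2s}\|+o(1/s).$$
Take $s=\lceil\tau/n\rceil$, with $n$ fixed and so large that (11) bounds the first two terms by $\frac12\|\Delta_\tau\|$. Then $\tau\|\Delta_\tau\|\to0$, a contradiction.

**Situation 2: $PNP\succeq0$.** In case (i), choose a unit vector $e\in T_zZ$ normal to $Y$. In case (ii), Lemma 11(1) provides a unit vector $e\in\ker H$ normal to $Y=Z$. In both cases, Lemma 13 gives
$$\nabla^2L(\theta_t)e=O(1/t),\qquad P\nabla^2L(\theta_t)e=O(t^{-2}),\qquad\langle e,h_t\rangle=O(t^{-2}).\tag{12}$$
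Apply (9) with this $e$, and set $\tau=\lceil\varrho^{-2/3}\rceil$.

*The difference grows slowly.* For a unit vector $u$,
$$\langle u,(\eta H+N/t)u\rangle\ge c\|P^\perp u\|^2-C\|P^\perp u\|/t\ge-Ct^{-2}.$$
So for small $\varepsilon$ and large $t_0$, the symmetric matrix in (10) has norm at most $1+1/(10t)$. By induction,
$$\|\Delta_t\|\le2(t/t_0)^{1/10}\varrho\qquad(t_0\le t\le\tau).\tag{13}$$
The hypothesis of (10) holds throughout this range, because $\tau^{11/10}\varrho\to0$.

*Its component along $e$ persists.* Let $f_t=\|P^\perp\Delta_t\|$. By (10),
$$\frac{f_{t+1}}{t+1}\le(1-c)\frac{f_t}t+\frac{C\|\Delta_t\|}{t^2}.$$
Summing over $t_0\le t<\tau$ and using (13), we obtain
$$\sum\frac{\|\Delta_t\|}{t^2}+\sum\frac{f_t}t\le\frac{C\varrho}{t_0},\qquad\sum\|\Delta_t\|^2=O(\varrho^{6/5}).$$
Since the Hessian is Lipschitz, (12) gives
$$|\langle e,\Delta_{t+1}-\Delta_t\rangle|\le C\big(\|\Delta_t\|/t^2+f_t/t+\|\Delta_t\|^2\big).$$
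For large $t_0$ and then small $\varrho$, it follows that
$$\langle e,\Delta_\tau\rangle\ge\varrho/2 .\tag{14}$$

*The two limits cannot both lie in $Y$.* We have $\Delta_\tau=(z'-z)+h'_\tau-h_\tau$, so $\|z'-z\|=O(1/\tau)$. We bound the component of each term along $e$.

- Since $z,z'\in Y$ and $e$ is normal to $Y$ at $z$, we have $\langle e,z'-z\rangle=O(\tau^{-2})$.
- By (12), $\langle e,h_\tau\rangle=O(\tau^{-2})$.
- By the choice of $S$, $\langle e,h_\tau'\rangle=O(\tau^{-2})$. In case (i), this uses that $e$ is within $O(1/\tau)$ of $T_{z'}Z$.

Hence $\langle e,\Delta_\tau\rangle=O(\varrho^{4/3})$, which contradicts (14). ∎

### A.5 Completing the Proof

Countably many manifolds $Z$ cover all regular minimizers, so it suffices to consider limits in one of them.

Suppose all its loads are at most $p$. In an idle cluster, the first $\ell_I$ masses are free coordinates on $Z$, and they have the same rank as $M_I$. In a teacher cluster, the first $\ell_I-1$ masses are free coordinates. There, $\operatorname{rank}M_I$ is one plus the rank of their projection onto $(a_j^\star)^\perp$.

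Matrices of a fixed non-maximal rank form a submanifold of positive codimension. Thus $\{\sigma=0\}$ is a finite union of submanifolds of positive codimension in $Z$. By Proposition 14(i), almost every limit has $\sigma(z)>0$, and (5) gives linear convergence.

If some load exceeds $p$, then $\sigma=0$ on all of $Z$. By Proposition 14(ii), almost every trajectory has $y\ne0$, and Lemma 13(1) applies.

Finally, all $r$ teacher clusters are nonempty, so $\ell(z)\le k-r+1$. ∎

## B Proof of Theorem 7

### B.1 Preliminaries and Outline

Let $\mathcal E$ be the event that every $I_j$ is nonempty and that, for all $i$ and $j$,
$$|\tilde a_{i1}|\le c_0\|\tilde w_i\|,\qquad|\langle\tilde w_i,v_j\rangle|\le\|\tilde w_i\|/4 .$$
Here $c_0$ is a small absolute constant. Gaussian concentration and a union bound give
$$\mathbb P(\mathcal E^c)\le r(1-1/r)^k+c_2kr\,e^{-c_3d}.$$

We prove the following claim for almost every fixed $\tilde\theta\in\mathcal E$.

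**Claim.** Every sequence $\alpha\to0$ has a subsequence along which the trajectory is admissible and statements 1 and 2 hold, with constants independent of $\alpha$.

This suffices. Indeed, take any sequence $\alpha_n\to0$. By the claim, the indicator that these assertions fail at $\alpha_n$ with $C_0=n$ and $\gamma=1/n$ tends to zero almost everywhere on $\mathcal E$. Dominated convergence then yields constants $\alpha_0,\gamma,C_0$ as in the theorem. Statement 3 follows from Theorem 6, because $\theta_0$ has a density.

The neurons align in Phase 1, grow in Phase 2, and fit the teacher in Phase 3. In Phase 4 we bound the final rate. When $\iota=0$, we change signs so that $\langle\tilde w_i,v_{j(i)}\rangle>0$.

Write $\theta^i=(a_i,w_i)$ and $\mathcal K(\theta^i,\theta^l)=\langle a_i,a_l\rangle K(w_i,w_l)$, and let $G(w)=\sum_jK(w,v_j)$. One step of GD is
$$(\theta^i)^+=\Psi(\theta^i)-\eta\sum_l\nabla_1\mathcal K(\theta^i,\theta^l),\qquad\Psi(a,w)=\big(a+\eta G(w)e_1,\ w+\eta\langle a,e_1\rangle\nabla G(w)\big).\tag{15}$$
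The map $\Psi$ is positively homogeneous of degree one, and the interaction term has degree three. Hence $\theta^i_t/\alpha\to\Psi^t(\tilde\theta^i)$ for each fixed $t$, provided the input weights along this orbit are nonzero.

By (2), the second derivatives of $K$ at unit vectors are bounded by an absolute constant. If $\|a_i\|\le2\|w_i\|$ for all $i$, homogeneity gives $\|\nabla_1^2\mathcal K\|\le C\|\theta^l\|^2$ and $\|\nabla_1\nabla_2\mathcal K\|\le C\|\theta^i\|\|\theta^l\|$. Under this condition,
$$\|\nabla^2L(\theta)\|\le C(r+\|\theta\|^2)\tag{16}$$
with $C$ absolute.

Let $K^\star_{jl}=K(v_j,v_l)$. For $\iota=0$,
$$K^\star=\Big(\frac14-\frac1{2\pi}\Big)\mathrm{Id}+\frac1{2\pi}\mathbf 1\mathbf 1^\top .$$
For the single ReLU neuron, $K^\star=\frac12$. In both cases $K^\star\succ0$, and all its rows have the same sum $\lambda$. Put $u_j=(e_1,v_j)/\sqrt2$. By (2),
$$\nabla G(v_j)=\lambda v_j,\qquad\nabla_1\mathcal K(u_j,u_l)=\tfrac12K^\star_{jl}\,u_j .\tag{17}$$

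### B.2 Phase 1: Alignment

We show that the direction of $\Psi^t(\tilde\theta^i)$ tends to $u_{j(i)}$. Along this orbit, let $a$ be the first output coordinate. Put $q=a/\|w\|$, $g=G(\hat w)$ and $\rho_j=\langle\hat w,v_j\rangle$.

Since $\|w^+\|\ge\langle\hat w,w^+\rangle=\|w\|+\eta ag$, we have
$$\|w^+\|\pm a^+\ge(1\pm\eta g)(\|w\|\pm a).\tag{18}$$
Thus $|q|\le1$ and $w\neq0$ at all times.

**The output weight becomes positive.** While $-c_0\le q\le0$ and all $|\rho_j|\le\frac12$, we have $g\ge cr$ and $\|\nabla G\|\le r$. Each step therefore increases $q$ by at least $c\eta r$ and moves $\hat w$ by at most $Cc_0\eta r$. These constants are absolute. So $q$ becomes positive after $\hat w$ has moved by $O(c_0)$, which is less than $\frac14$ for small $c_0$. From then on $q>0$ and $q^+\ge\eta g/2$.

**The direction converges for the ReLU.** Let $\vartheta$ be the angle between $w$ and $v_1$. It is at most $2\pi/3$ when $q$ becomes positive. By (2),
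$$w^+=\Big(1+\frac{\eta q\sin\vartheta}{2\pi}\Big)w+\frac{\eta q(\pi-\vartheta)}{2\pi}\|w\|v_1 .$$
So $\cot\vartheta$ increases by at least $c\eta q$ per step. In particular, $g$ and $q$ stay bounded below, and $\vartheta\to0$.

**The direction converges for the absolute value.** Let $\Sigma=\sum_l(1-\rho_l^2)^{1/2}$. By (2), one step multiplies $\langle w,v_j\rangle$ by
$$1+\frac{\eta q}{2\pi}\Big(\Sigma+\frac{\arcsin\rho_j}{\rho_j}\Big).\tag{19}$$
It multiplies the component $w^\perp$ orthogonal to all $v_j$ by $1+\eta q\Sigma/(2\pi)$.

While $q\le0$, the map $\rho\mapsto\rho+\frac{\eta q}{2\pi}(\Sigma\rho+\arcsin\rho)$ is odd and increasing on $[-\frac12,\frac12]$. So $\rho_{j(i)}$ remains positive and strictly largest in absolute value.

Once $q>0$, we use that $\arcsin(\rho)/\rho=1+\rho^2/6+\cdots$ has positive coefficients. The ratios $|\rho_j|/\rho_{j(i)}$ for $j\ne j(i)$, and $\|w^\perp\|/\langle w,v_{j(i)}\rangle$, do not increase. Hence $\rho_{j(i)}$ does not decrease. Also $g\ge r/(2\pi)$, so $q$ is bounded below. Each ratio is therefore multiplied at every step by a factor bounded away from one, and $\hat w\to v_{j(i)}$.

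**The two layers balance.** In both cases, (17) now gives $q^+=(q+\eta\lambda)/(1+\eta\lambda q)+o(1)$. Thus $1-q^+\le(1-\eta\lambda)(1-q)+o(1)$, and $q\to1$. By (18), $\|w\|\to\infty$, while the other output coordinates stay constant. This proves the convergence of directions.

On any fixed initial time interval, $\nabla^2L(\theta_t)$ tends, as $\alpha\to0$, to a block diagonal matrix with blocks $-\nabla^2(aG(w))$. These blocks have norm at most $Cr$, with $C$ absolute, because $|q|\le1$.

### B.3 Phase 2: Growth

Define
$$s_i=\|\theta^i\|,\qquad\xi=\max_i\|\theta^i/s_i-u_{j(i)}\|,\qquad\mu_j=\tfrac12\sum_{i\in I_j}s_i^2,\qquad\zeta=K^\star(\mathbf 1-\mu).$$

The symmetric matrix $D\Psi(u_j)$ has the eigenvector $u_j$, with eigenvalue $1+\eta\lambda$. Its other eigenvalues are:

- $1-\eta\lambda$ along $(e_1,-v_j)$;
- $1$ along the other output coordinates;
- $1$ along the remaining input directions if $\iota=1$;
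- $1+\eta r/(2\pi)$ or $1+\eta(r-1)/(2\pi)$ along those directions if $\iota=0$, by (19).

For $\iota=0$ we have $\lambda=(r-1+\pi/2)/(2\pi)$. So in both cases, the other eigenvalues are positive and strictly smaller than $1+\eta\lambda$.

For $j=j(i)$, equations (15) and (17) give
$$(\theta^i)^+/s_i=(1+\eta\zeta_j)u_j+D\Psi(u_j)(\theta^i/s_i-u_j)+o(\xi)+O(\|\theta\|^2\xi).$$
Also $\zeta_j=\lambda+O(\|\theta\|^2)$. Hence there is $\varepsilon>0$ such that, whenever $\xi\le\varepsilon$ and $\|\theta\|\le\varepsilon$,
$$\xi^+\le(1-c)\xi,\qquad s_i^+/s_i=1+\eta\zeta_{j(i)}+O(\xi)\ \ge\ 1+\eta\lambda/2 .\tag{20}$$

The same estimates apply to $\Psi$ alone, with $\zeta_j=\lambda$. They show that
$$\nu_i=\lim_{t\to\infty}(1+\eta\lambda)^{-t}\|\Psi^t(\tilde\theta^i)\|$$
exists and is positive. Let $\tilde B$ consist of rows $2,\dots,p$ of $\tilde A$. These coordinates are constant under $\Psi$ and do not affect the others. So $\nu$ does not depend on $\tilde B$.

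By Phase 1, we can fix $t_1$ such that $\xi_{t_1}\le\varepsilon$ for all small $\alpha$. Let $\tau$ be the first time at which $\|\theta_t\|>\varepsilon$. By (20), $\tau=\Theta(\log(1/\alpha))$. On $[t_1,\tau]$, the error $\xi_t$ decays geometrically and each $s_i$ grows geometrically.

Each ratio $s_i/s_l$ changes by a factor $1+O(\xi_t+\|\theta_t\|^2)$ per step. It therefore stays bounded above and below, uniformly in $\alpha$. If $j(i)=j(l)$, the factor is $1+O(\xi_t)$. Let $\alpha\to0$ and then $t_1\to\infty$. For each fixed integer $n\le0$, we obtain
$$\xi_{\tau+n}\to0,\qquad\frac{s_i(\tau+n)}{s_l(\tau+n)}\to\frac{\nu_i}{\nu_l}\quad\text{whenever }j(i)=j(l).\tag{21}$$

### B.4 Phase 3: Fitting the Teacher

Pass to a subsequence along which $\theta_\tau$ converges to a point $\bar\theta_0$. This point has $\xi=0$, all $s_i>0$, and norm at most $2\varepsilon$. By (17), its trajectory $\bar\theta_n$ keeps $\xi=0$, and
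$$s_i^+=s_i(1+\eta\zeta_{j(i)}),\qquad\mu_j^+=\mu_j(1+\eta\zeta_j)^2 .$$
In particular, the ratios within each $I_j$ stay fixed.

The entries of $K^\star$ lie in $[\frac1{2\pi},\frac12]$, so all $\zeta_j\le0$ when $\sum_j\mu_j\ge\pi r$. For small $c_1$, induction gives $\sum_j\mu_j\le4r$ and $s_i>0$ at all times. By (16), $\eta\|\nabla^2L\|\le\frac12$ on the segments joining the iterates.

The descent inequality now gives $\|\nabla L\|^2=2\sum_j\mu_j\zeta_j^2\to0$. Since $K^\star\succ0$, the equations $\mu_j\zeta_j=0$ have at most one solution for each support. The increments of $\mu$ tend to zero, so $\mu$ converges to one of these finitely many solutions.

If the limit is zero, then every $\zeta_j$ tends to $\lambda>0$. If its support is nonempty and proper, then $\iota=0$ and the limit has a common value $\bar\mu>0$ on its support. Off the support, $\zeta_j$ then tends to $(\frac14-\frac1{2\pi})\bar\mu>0$. In either case, a positive coordinate tending to zero would eventually increase, which is impossible. Hence $\mu\to\mathbf 1$.

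So $\bar\theta_n$ converges to a minimizer $\theta^\circ$ with clusters $I_j$. All its masses are positive multiples of $e_1$, so it is regular. Fix $n_0$ such that $\bar\theta_{n_0}$ lies in the attracting neighborhood given by Lemma 12. By continuity, $\theta_{\tau+n_0}$ lies there too for small $\alpha$. Thus $\theta_t$ converges to some $z_\alpha\in Z$. Applying the same argument to smaller neighborhoods gives $z_\alpha\to\theta^\circ$.

The Hessian bound at the end of Phase 1, together with (16), shows that the whole trajectory is admissible. This proves statement 1. Moreover, (21) now holds for every fixed $n\in\mathbb Z$.

### B.5 Phase 4: The Linear Rate

Assume $\ell_0\le p$. We use Lemma 15 and its notation, with $B_0=\alpha\tilde B$.

The space $\mathcal N_{I_j}(\theta^\circ)$ consists of the vectors supported on $I_j$ and orthogonal to $\nu$. It has dimension at most $p-1$ and does not depend on $\tilde B$. So $\tilde B$ is almost surely injective on it.

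Fix a cluster $I$ with at least two neurons. Let $b_\alpha$ minimize $\|B_\infty b\|$ over unit vectors $b\in\mathcal N_I(z_\alpha)$. Along a further subsequence, $b_\alpha\to b\in\mathcal N_I(\theta^\circ)$. We claim that
$$\sum_{t\ge0}b_\alpha^\top K_tb_\alpha\to0 .\tag{22}$$
The terms with $t<t_1$ sum to $O(\alpha^2)$. Write the remaining times as $t=\tau+n$.

- For fixed $n$, the term tends to zero by (21).
- For $n\le0$, it is at most $\|\theta_t\|^2\le C(1+\eta\lambda/2)^{2n}$.
- For $n>n_0$, it is at most $\|\theta_t-z_\alpha\|^2\le C(n-n_0)^{-2}$, by (5).

Dominated convergence proves (22).

Lemma 15(1) now gives $\|B_\infty b_\alpha\|/\alpha\to\|\tilde Bb\|>0$. By Lemma 15(2), $\sigma(z_\alpha)\ge c\alpha$. Hence (5) yields
$$L_t\le C\exp\big(-c\alpha^2(t-\tau-n_0)\big)\qquad(t\ge\tau+n_0).$$
The loss is uniformly bounded before that time, and $\alpha^2(\tau+n_0)\to0$. This proves statement 2 and the claim. ∎

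## C Proof of Theorem 8

The point $\mathrm{pad}_0(\theta^\circ)$ is a regular minimizer of the padded problem. Its Hessian is the direct sum of $\nabla^2L(\theta^\circ)$ and $k$ copies of the Gram matrix of the hidden neurons. That Gram matrix is already a diagonal block of $\nabla^2L(\theta^\circ)$, so the norm of the Hessian is unchanged.

Lemma 12 therefore applies when $U$ and $\beta_0$ are small. The padded trajectory converges to some $z$, and (5) gives
$$\sum_t\|\theta_t-z\|^2\le CL_0^{1/3}.$$
By Lemma 15(1) with $B_0=\beta\,\mathrm{Id}_k$, every $b\in\mathcal N_I(z)$ satisfies
$$\|B_\infty b-\beta b\|\le C\beta\sqrt k\,L_0^{1/6}\|b\| .$$
After shrinking $U$ and $\beta_0$, the right side is at most $\beta\|b\|/2$. Lemma 15(2) gives $\sigma(z)\ge c\beta$, and the last bound in (5) finishes the proof. ∎

## D Technical Lemma

Suppose some output coordinates of the teacher are identically zero. Consider an admissible trajectory converging to a point $z\in Z$ near a regular minimizer $\theta^\circ$. Let $B_t$ be the corresponding rows of $A_t$, with limit $B_\infty$. Let $K_t$ be the Gram matrix of $\phi(w_1),\dots,\phi(w_k)$ at time $t$. For a cluster $I$, define
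$$\mathcal N_I(z)=\Big\{b\in\mathbb R^k:\ \operatorname{supp}b\subseteq I,\ \ \sum_{i\in I}b_i\|w_i(z)\|=0\Big\}.$$

**Lemma 15.**

1. *For every $b\in\mathbb R^k$,*
$$\|(B_\infty-B_0)b\|^2\le\eta\|B_0\|_F^2\sum_{t\ge0}b^\top K_tb .$$
*If $b\in\mathcal N_I(z)$, then $b^\top K_tb\le\|\theta_t-z\|^2\|b\|^2$.*

2. *Let $0<\beta\le1$. If $\|B_\infty b\|\ge\beta\|b\|$ for every cluster $I$ and every $b\in\mathcal N_I(z)$, then $\sigma(z)\ge c\beta$, with $c$ uniform near $\theta^\circ$.*

*Proof.* **Part 1.** These rows have target zero, so $B_{t+1}=B_t(\mathrm{Id}-\eta K_t)$. The matrix $K_t$ is a diagonal block of the Hessian, so $0\preceq\eta K_t\preceq\mathrm{Id}$. Hence
$$\|B_t\|_F^2-\|B_{t+1}\|_F^2\ge\eta\|B_tK_t^{1/2}\|_F^2 .$$
The first bound follows by applying Cauchy–Schwarz to
$$(B_\infty-B_0)b=-\eta\sum_t(B_tK_t^{1/2})(K_t^{1/2}b).$$

For $b\in\mathcal N_I(z)$, we have $\sum_ib_i\phi(w_i(z))=0$. Since $\phi$ is $1$-Lipschitz into $L^2$,
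$$b^\top K_tb=\Big\|\sum_ib_i\big[\phi(w_i(\theta_t))-\phi(w_i(z))\big]\Big\|^2\le\|b\|^2\|\theta_t-z\|^2 .$$

**Part 2.** Let $A_I$ consist of the columns of $A(z)$ indexed by $I$, and let $n=(\|w_i(z)\|)_{i\in I}$. Then $M_I=A_I\operatorname{diag}(n)$, and the entries of $n$ are bounded below. So it suffices to bound $\sigma_{\ell_I}(A_I)$.

For an idle cluster, the hypothesis gives $\|A_Ib\|\ge\beta\|b\|$ on a space of dimension $\ell_I$.

For a teacher cluster, $A_In=a_j^\star$, whose zero-target coordinates vanish. Write $b=b_1+b_2$ with $b_1$ parallel to $n$ and $b_2\perp n$. Then
$$\|A_Ib\|\ge\|B_\infty b_2\|\ge\beta\|b_2\|,\qquad\|A_Ib\|\ge c\|b_1\|-C\|b_2\| .$$
Together these give $\|A_Ib\|\ge c\beta\|b\|$. ∎
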